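# A SHORT PROOF OF STRONG CONVERGENCE FOR A PROJECTION ALGORITHM FOR THE SPLIT VARIATIONAL INEQUALITY PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Thang and Loan (2023) for the split variational inequality problem. The hypotheses are unchanged: real Hilbert spaces, inverse strongly monotone operators, a nonempty solution set, and the original parameter conditions. We show that every closed ball of positive radius centered at the target point is eventually invariant under the iteration maps. These maps are contractions, and convergence follows by multiplying their contraction coefficients. The proof needs no boundedness estimate for the iterates, no distinction of cases, and neither Maingé's lemma nor Xu's lemma.

**Keywords:** Split variational inequality problem, viscosity approximation, invariant ball, metric projection.

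## 1 INTRODUCTION

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $F:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Given operators $A$ on $\mathcal H_1$ and $B$ on $\mathcal H_2$, the split variational inequality problem of Censor et al. [1] is to

$$\text{find } u^*\in\Omega:=S_{(A,C)}\cap F^{-1}\big(S_{(B,Q)}\big). \tag{SVIP}$$

Here $S_{(A,C)}$ consists of the points $u\in C$ satisfying

$$\langle Au,z-u\rangle\ge0\quad\forall z\in C, \tag{VIP$(A,C)$}$$

and $S_{(B,Q)}$ is defined in the same way.

Thang and Loan [2] combined the viscosity method [3] with a step of CQ type [4]. They proved strong convergence under the assumptions recalled in Section 3. Their proof bounds the iterates, derives a perturbed recursion for the squared error, and treats two cases using the lemmas of Maingé [5] and Xu [6].

Iterations of this form are also treated in the theory of strongly nonexpansive sequences [7, 8], and the proof in [8] rests on the same two lemmas. One can shorten the argument by packing the two cases into a lemma on real sequences [9], or by keeping the negative residual term in the recursion and applying Xu's lemma alone. Recently, Barros et al. [10, Lemma 3.1] used a level-crossing lemma for Halpern's iteration in $\mathbb R^n$. All these arguments bound the orbit first and then analyze a perturbed scalar recursion along it.

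In this paper we prove the full theorem of [2] without either step. We show that each ball around the target point is invariant under all but finitely many of the iteration maps. This statement does not involve the iterates, and it leaves only an unperturbed contraction estimate to be iterated.

Several ingredients are borrowed. That residuals must be small at steps which do not decrease the error is Maingé's observation [5]; this and the level-crossing argument of [10] are the closest precedents for our Claim 2. Comparing two orbits through a product of contraction coefficients is classical for Halpern's iteration; see [11]. The lemmas of Section 2 are standard, and we prove them so that no work is hidden. The contribution is the reduction to invariant balls, which to our knowledge is new for this type of theorem.

## 2 PRELIMINARIES

Throughout, $\mathcal H$ and $\mathcal K$ are real Hilbert spaces and $I$ is the identity. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. We take three textbook facts for granted:

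- a nonempty closed convex set $C\subseteq\mathcal H$ contains a unique point $P_Cx$ nearest to a given $x$;
- a contraction of $\mathcal H$ has a unique fixed point;
- a bounded sequence in $\mathcal H$ has a weakly convergent subsequence.

For $y\in C$ we have

$$y=P_Cx\iff\langle x-y,z-y\rangle\le0\quad\forall z\in C. \tag{2.1}$$

To see this, expand $\|x-y-t(z-y)\|^2$, letting $t\downarrow0$ for one implication and taking $t=1$ for the other. Adding two instances of (2.1) gives $\|P_Cx-P_Cx'\|^2\le\langle x-x',P_Cx-P_Cx'\rangle$. Hence $P_C$ is nonexpansive, that is, $1$-Lipschitz.

**Definition 2.1.** Let $\eta>0$. We call $A:\mathcal H\to\mathcal H$ *$\eta$-inverse strongly monotone* when $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$.

**Lemma 2.1** (cf. [1]). *If $A$ is $\eta$-inverse strongly monotone and $0<\lambda\le2\eta$, then $P_C(I-\lambda A)$ is nonexpansive on $\mathcal H$, and its fixed point set is $S_{(A,C)}$.*

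*Proof.* Expanding the square gives

$$\|x-y-\lambda(Ax-Ay)\|^2\le\|x-y\|^2-\lambda(2\eta-\lambda)\|Ax-Ay\|^2,$$

which proves the first assertion. The second is (2.1) with $x=u-\lambda Au$ and $y=u$. ∎

The next lemma handles both steps of the algorithm. Part (i) is the usual estimate behind CQ methods [1, 4], and part (ii) is a form of Browder's demiclosedness principle.

**Lemma 2.2.** *Let $L:\mathcal H\to\mathcal K$ be bounded and linear, let $N:\mathcal K\to\mathcal K$ be nonexpansive, and put $D=(I-N)L$.*

(i) *For $t>0$, the map $G=I-tL^*D$ satisfies*
$$\|Gx-Gy\|^2\le\|x-y\|^2-t\big(1-t\|L\|^2\big)\|Dx-Dy\|^2\quad\forall x,y\in\mathcal H.$$

(ii) *If $y^k\rightharpoonup q$ and $Dy^k\to0$, then $Dq=0$.*

(iii) *The set $D^{-1}(0)$ is closed and convex.*

*Proof.* Nonexpansiveness of $N$ gives $\|L(x-y)-(Dx-Dy)\|\le\|L(x-y)\|$. Squaring, we obtain

$$\|Dx-Dy\|^2\le2\langle Dx-Dy,L(x-y)\rangle. \tag{2.2}$$

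For (i), expand $\|x-y-tL^*(Dx-Dy)\|^2$ and use (2.2) and $\|L^*\|=\|L\|$.

For (ii), take $x=y^k$ and $y=q$ in (2.2). The left side tends to $\|Dq\|^2$. The right side tends to $0$, because $Dy^k-Dq$ converges strongly and $L(y^k-q)\rightharpoonup0$.

For (iii), note that $Dy=0$ if and only if $\|Dx\|^2\le2\langle Dx,L(x-y)\rangle$ for every $x$: use (2.2) in one direction and $x=y$ in the other. Each of these conditions is a continuous affine inequality in $y$. ∎

## 3 MAIN RESULTS

The assumptions, the parameters and the algorithm are those of [2].

**Assumption 3.1.**

(A1) $A:\mathcal H_1\to\mathcal H_1$ is $\eta_A$-inverse strongly monotone.

(A2) $B:\mathcal H_2\to\mathcal H_2$ is $\eta_B$-inverse strongly monotone.

(A3) $F:\mathcal H_1\to\mathcal H_2$ is bounded and linear.

(A4) $T:\mathcal H_1\to\mathcal H_1$ is $\tau$-Lipschitz for some $\tau\in[0,1)$.

(A5) $\Omega\ne\emptyset$.

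The parameters satisfy

$$\alpha_k\in(0,1),\qquad\alpha_k\to0,\qquad\sum_{k=0}^\infty\alpha_k=\infty; \tag{$\alpha$}$$

$$\beta_k\in[c,d]\subset(0,1); \tag{$\beta$}$$

$$0<\lambda\le2\min\{\eta_A,\eta_B\}; \tag{$\lambda$}$$

$$\gamma>0,\qquad\gamma\|F\|^2<1. \tag{$\gamma$}$$

**Algorithm 3.1** ([2, Algorithm 3]). Start from any $x^0\in\mathcal H_1$ and repeat for $k=0,1,2,\dots$

**Step 1.** $u^k=\beta_kx^k+(1-\beta_k)P_C(x^k-\lambda Ax^k)$.

**Step 2.** $v^k=P_Q\big(Fu^k-\lambda B(Fu^k)\big)$.

**Step 3.** $w^k=u^k+\gamma F^*(v^k-Fu^k)$.

**Step 4.** $x^{k+1}=\alpha_kTx^k+(1-\alpha_k)w^k$.

**Theorem 3.1** ([2, Theorem 3.1]). *Let Assumption 3.1 and conditions $(\alpha)$, $(\beta)$, $(\lambda)$, $(\gamma)$ hold. Then $\mathrm{VIP}(I-T,\Omega)$ has exactly one solution $u^*$, and every sequence $\{x^k\}$ produced by Algorithm 3.1 converges strongly to $u^*$.*

*Proof.* Put

$$D_1=I-P_C(I-\lambda A),\qquad D_2=\big(I-P_Q(I-\lambda B)\big)F.$$

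By Lemma 2.1, $\Omega=D_1^{-1}(0)\cap D_2^{-1}(0)$, and Lemma 2.2 applies to $D_1$ with $L=I$ and to $D_2$ with $L=F$. In particular, $\Omega$ is closed and convex. By (2.1), the solutions of $\mathrm{VIP}(I-T,\Omega)$ are the fixed points of the contraction $P_\Omega T$. So there is exactly one solution $u^*\in\Omega$, and

$$\langle Tu^*-u^*,q-u^*\rangle\le0\quad\forall q\in\Omega. \tag{3.1}$$

The algorithm reads $x^{k+1}=\Phi_kx^k$, where

$$U_k=I-(1-\beta_k)D_1,\qquad W_k=(I-\gamma F^*D_2)U_k,\qquad\Phi_k=\alpha_kT+(1-\alpha_k)W_k.$$

Write $\theta_k=1-(1-\tau)\alpha_k$ and $\kappa=\min\{c(1-d),\,\gamma(1-\gamma\|F\|^2)\}>0$.

**Claim 1.** *The map $\Phi_k$ is $\theta_k$-Lipschitz, and for all $y\in\mathcal H_1$,*

$$\|W_ky-u^*\|^2+\kappa\big(\|D_1y\|^2+\|D_2U_ky\|^2\big)\le\|y-u^*\|^2. \tag{3.2}$$

Apply Lemma 2.2(i) to the two factors of $W_k$, with $t=1-\beta_k$ and $t=\gamma$. Both factors are nonexpansive, which gives the first assertion. Both fix $u^*$, since $D_1u^*=0$ and $D_2u^*=0$. Adding the two inequalities, for the pairs $(y,u^*)$ and $(U_ky,u^*)$, gives (3.2).

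**Claim 2.** *Let $r>0$ and $\mathbb B_r=\{y:\|y-u^*\|\le r\}$. Then $\Phi_k(\mathbb B_r)\subseteq\mathbb B_r$ for all sufficiently large $k$.*

Suppose not. Then for infinitely many $k$ there are points $y^k$ and $z^k=\Phi_ky^k$ with

$$\|y^k-u^*\|\le r<\|z^k-u^*\|. \tag{3.3}$$

Take a subsequence of these indices along which $y^k\rightharpoonup q$. All limits in the proof of this claim are along that subsequence.

By (3.2), $W_ky^k\in\mathbb B_r$. Since $T$ is bounded on $\mathbb B_r$, we have $z^k-W_ky^k=\alpha_k(Ty^k-W_ky^k)\to0$. As $z^k\notin\mathbb B_r$, this forces $\|W_ky^k-u^*\|\to r$, and then (3.2) gives

$$D_1y^k\to0,\qquad D_2U_ky^k\to0.$$

By the definitions of $U_k$ and $W_k$, the sequences $U_ky^k$ and $W_ky^k$, and hence $z^k$, also converge weakly to $q$. Lemma 2.2(ii) yields $D_1q=0$ and $D_2q=0$, so $q\in\Omega$.

Next, $W_ku^*=u^*$ gives

$$z^k-u^*=(\Phi_ky^k-\Phi_ku^*)+\alpha_k(Tu^*-u^*).$$

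By Claim 1 and (3.3), the first term on the right has norm at most $\theta_k\|z^k-u^*\|$. Taking the inner product with $z^k-u^*$, we get

$$\|z^k-u^*\|^2\le\theta_k\|z^k-u^*\|^2+\alpha_k\langle Tu^*-u^*,z^k-u^*\rangle.$$

Rearrange, divide by $\alpha_k$, and use (3.3):

$$(1-\tau)r^2<\langle Tu^*-u^*,z^k-u^*\rangle\to\langle Tu^*-u^*,q-u^*\rangle.$$

The limit is therefore positive, contrary to (3.1).

**Claim 3.** *We have $x^k\to u^*$.*

Fix $r>0$, and choose $k_0$ such that $\Phi_k(\mathbb B_r)\subseteq\mathbb B_r$ for all $k\ge k_0$. For $k>k_0$, the map $\Phi_{k-1}\circ\cdots\circ\Phi_{k_0}$ sends $x^{k_0}$ to $x^k$ and sends $u^*$ into $\mathbb B_r$. By Claim 1,

$$\|x^k-u^*\|\le r+\|x^{k_0}-u^*\|\prod_{j=k_0}^{k-1}\theta_j. \tag{3.4}$$

The product tends to $0$, because $0<\theta_j\le e^{-(1-\tau)\alpha_j}$ and $\sum_j\alpha_j=\infty$. Thus $\limsup_k\|x^k-u^*\|\le r$ for every $r>0$, which proves the theorem. ∎

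**Remark 3.1.** The two limit conditions in $(\alpha)$ play separate roles. Claim 2 uses only $\alpha_k\to0$, and the divergence of $\sum_k\alpha_k$ enters only in Claim 3. The index $k_0$ in (3.4) does not depend on $x^0$, although the proof gives no formula for it.

**Remark 3.2.** The argument uses nonexpansiveness of $W_k$ between arbitrary points, which Assumption 3.1 and the parameter conditions guarantee. We make no claim for merely quasi-nonexpansive operators, to which Maingé's technique also applies.

## 4 NUMERICAL EXAMPLE

The following example is computed by hand and illustrates Claim 2. It is not used in the proof.

**Example 4.1.** Let $\mathcal H_1=C=\mathbb R^2$ and $\mathcal H_2=Q=\mathbb R$. Take $Ax=(0,x_2)$, $B=I$, $Fx=x_2$ and $T\equiv(0,1)$, with $\lambda=1$ and $\beta_k=\gamma=\frac12$. Then $\Omega=\mathbb R\times\{0\}$, $u^*=0$, and

$$\Phi_kx=\Big((1-\alpha_k)x_1,\ \alpha_k+\tfrac14(1-\alpha_k)x_2\Big).$$

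The inequality $(\alpha+s/4)^2\le s^2+\frac{16}{15}\alpha^2$, valid for all real $\alpha$ and $s$, gives

$$\|\Phi_kx\|^2\le(1-\alpha_k)\|x\|^2+\tfrac{16}{15}\alpha_k^2.$$

Hence $\mathbb B_r$ is invariant under $\Phi_k$ whenever $\alpha_k\le\frac{15}{16}r^2$. It is not invariant when $\alpha_k>r$, because $\Phi_k0=(0,\alpha_k)$. So $k_0$ must depend on $r$.

For $\alpha_k=1/(k+2)$ and $r=0.1$ we may take $k_0=105$, and (3.4) becomes

$$\|x^k\|\le0.1+\frac{106}{k+1}\,\|x^{105}\|\qquad(k>105).$$

## 5 CONCLUSION

Under the original hypotheses of [2], the strong convergence of Algorithm 3.1 follows from two facts. Balls centered at $u^*$ are eventually invariant, and the product of the contraction coefficients tends to zero. The first fact takes one weak compactness argument, and the second is immediate from $\sum_k\alpha_k=\infty$.
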